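# Tree Depth Governs the Worst-Case Cost of Learning from Incomplete Data When Missingness Does Not Depend on the Target

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding and Simonoff (2006) argued that, for classification trees, the important property of missing data is whether missingness depends on the target. This paper determines what can be learned when it does not. Predictors are categorical, test cases are complete, and missingness may depend on all of the predictors, provided that any $j$ of them are observed together with conditional probability at least $p^j$, for a fixed $p\in(0,1)$. For every class of rules containing the two constant rules, the worst-case sample size at a small fixed loss is exponential in the certificate complexity of the class, up to a factor of its log cardinality. Hence a quasi-polynomial sample suffices exactly when all of the rules are trees of polylogarithmic depth. For trees of depth $k$ on at least $6k$ binary predictors, the exponential factor is $p^{-4k}$. Assuming that data are missing at random does not improve these bounds when there are enough fully observed predictors, while dependence on the target makes even one split exponentially hard to learn. A similar characterization, with a logarithmic gap in accuracy, holds for real-valued scores with an unknown Lipschitz link and unknown relevant predictors.

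**Keywords:** Certificate complexity, Classification tree, Missing not at random, Sample complexity.

## 1 CLASSIFICATION RULES AND THE COST OF MISSING DATA

A shallow classification tree assigns each case to a class after reading only a few of its predictors. A linear rule or a large ensemble may read all of them. Trees also have a reputation for coping well with missing values. This paper connects these two facts.

Ding and Simonoff (2006) compared six missing data methods for trees. They found that performance turned on whether missingness depends on the target. The usual division into missing completely at random (MCAR), missing at random (MAR) and not missing at random (NMAR) made little difference. Their Theorem 1 gives a reason: if missingness is independent of the target given the predictors, then complete cases reveal the correct rule in the limit.

With $d$ predictors, each observed independently with probability $p$, only a fraction $p^d$ of the cases are complete. For large $d$ that theorem therefore says nothing about attainable sample sizes. Their other analytic results concern $2\times2$ tables or assume that the tree's partition is unchanged.

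We ask what any method can achieve under their independence condition when the testing set is complete. Let $C(H)$ be the number of predictor values needed, at worst, to establish the class that a rule in $H$ gives to a case. Under the assumptions of Section 3, for every class $H$ containing the constant rules and every small enough $\varepsilon$, the sample size $N$ needed for expected loss in accuracy $\varepsilon$ satisfies
$$
\tfrac34\,p^{-c\,C(H)}\ \le\ N\ \le\ \left\lceil 16\,p^{-4C(H)}\,\frac{\log|H|}{\varepsilon^2}\right\rceil ,
$$
where $c>0$ depends only on $p$. A rule with small $C$ is a shallow tree, however it was originally written. Shallow trees therefore tolerate this kind of missingness, and in the worst case nothing else does.

Section 2 reviews related work and Section 3 defines the problem. Section 4 states the results, Section 5 illustrates them, and Section 6 discusses their limits. The proofs are in the Appendix.

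## 2 PREVIOUS RESEARCH

The validity of complete case regression when missingness is independent of the response given the predictors is classical (Little, 1992). Bartlett et al. (2014) improved its efficiency by modelling missingness. Manski and Tamer (2002) obtained identification bounds for an interval-valued regressor under a related condition. Le Morvan et al. (2021) proved consistency of imputation followed by regression for incomplete test cases, which is a different problem from ours.

Sell, Berrett and Cannings (2023) found minimax rates for nonparametric classification with incomplete training cases. They allow some NMAR mechanisms, but require that conditioning on a missingness pattern leave the regression on each observed subset of predictors unchanged. We do not require this.

Kou, Wang and Meka (2027) asked which classes are learnable from polynomially many cases under independent MCAR erasures, and answered the question for halfspaces with a margin. We treat arbitrary classes under a larger family of mechanisms, and do not settle their MCAR question. Caramanis, Kalavasis and Kouridakis (2026) proved exponential lower bounds for Gaussian means and linear regression when an MCAR mechanism is contaminated by an arbitrary one, which may depend on the response.

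Michael (2007, 2010) studied noise-free learning under arbitrary masking. He bounded the error of a consistent rule in terms of how often masking leaves its value undetermined. Our upper bound combines that idea with pairwise comparisons in the style of Devroye and Lugosi (2001). The main contribution here is the converse, which holds class by class.

Several tools are borrowed. The facts about minimal sensitive blocks, and the conversion of certificates into trees, are standard (Nisan, 1991; Buhrman and de Wolf, 2002). We use the set-pair inequality of Bollobás (1965), and the device of conditioning on an extremal subset that is familiar from work on sunflowers (Alweiss et al., 2021). The reduction from NMAR to MAR follows an idea of Robins and Ritov (1997).

## 3 THE DESIGN OF THE STUDY

The predictors are $X\in\mathcal X^d$, with $\mathcal X$ finite, and the target is $Y\in\{-1,+1\}$. Let $O\subseteq[d]=\{1,\dots,d\}$ be the set of observed predictors. The training set consists of $n$ independent copies of $(W,Y)$, where $W=(O,X_O)$. A *completion* of $W$ is a point that agrees with $X$ on $O$.

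Fix $p\in(0,1)$ and put $q=1-p$. A random set $O$ is *$p$-visible* if
$$
P(S\subseteq O)\ge p^{|S|}\qquad\text{for every }S\subseteq[d].
$$
We always assume that $O$ is $p$-visible given each value of $(X,Y)$. This holds, for example, if entries go missing independently given the data, with probabilities at most $q$ that depend on the data in any way. It also allows groups of entries to go missing together. The mechanism is *target-independent* if $O$ is independent of $Y$ given $X$. Such a mechanism may be NMAR.

Let $\eta(x)=E(Y\mid X=x)$. On complete test cases, the accuracy of a rule $h:\mathcal X^d\to\{-1,+1\}$ falls short of the best possible accuracy by
$$
\operatorname{Loss}(h)=E\big[\,|\eta(X)|\,1\{h(X)\eta(X)<0\}\,\big].
$$
A *Bayes rule* is a rule with zero loss. For a class $H$ of rules, $N(H,\varepsilon)$ is the smallest $n$ for which some method has expected loss at most $\varepsilon$ whenever $H$ contains a Bayes rule and the mechanism is target-independent. The method may be randomized and may return a rule outside $H$. The distribution of $X$ and the noise in $Y$ are otherwise unrestricted.

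A set $S$ is a *certificate* for $f$ at $x$ if $f$ is constant on $\{y:y_S=x_S\}$. The *certificate complexity* $C(f)$ is the least $k$ such that every point has a certificate of size at most $k$. For real-valued $f$, define $\varepsilon$-certificates and $C_\varepsilon(f)$ in the same way, requiring only that $f$ vary (maximum minus minimum) by at most $\varepsilon$ on that set.

Let $D(f)$ be the least depth of a tree computing $f$, where each node branches on the value of one predictor. For a class, each of these quantities is the maximum over its members. Lemma 1 in the Appendix gives
$$
C(H)\le D(H)\le 2C(H)^2. \tag{1}
$$
Logarithms are natural, and $\beta>0$ is defined by $p^{\beta}=1-\sqrt p$.

## 4 THE EFFECTIVENESS OF THE BEST POSSIBLE METHOD

### 4.1 Arbitrary classes of rules

The method compares two rules on those cases whose observed values already show that the rules disagree. For $f,g\in H$, let
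$$
\hat T(f,g)=\frac1n\sum_{i=1}^n Y_i f(X_i)\,1\{O_i\text{ is a certificate for both } f,g\text{ at }X_i,\ f(X_i)\ne g(X_i)\}.
$$
This depends only on the observed data. Choose $\hat h\in H$ to minimize $\max_{g\in H}\hat T(g,h)$ over $h$. No model of the mechanism is needed, and $p$ need not be known.

**Theorem 1.** *For any distribution of $(X,Y)$ and any target-independent mechanism, with $\ell^*=\min_{h\in H}\operatorname{Loss}(h)$,*
$$
E\operatorname{Loss}(\hat h)\le \ell^*+2p^{-2C(H)}\Big(\ell^*+2\sqrt{\log|H|/n}\Big).
$$
*In particular, $N(H,\varepsilon)\le\lceil16\,p^{-4C(H)}\varepsilon^{-2}\log|H|\rceil$.*

A method might hope to do better by imputing values, or by pooling cases that establish nothing individually. The next theorem shows that no method avoids the exponential cost.

**Theorem 2.** *If $H$ contains both constant rules and $\varepsilon\le q/12$, then*
$$
N(H,\varepsilon)\ge\tfrac34\,p^{-C(H)/(2+2\beta)}.
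$$

The bound holds even if the method has only to choose between one known rule and a constant.

**Corollary 1.** *Fix $\mathcal X$, $p$ and $0<\varepsilon\le q/12$. Let $H_d$ be classes on $\mathcal X^d$ that contain the constant rules.*

1. *$N(H_d,\varepsilon)\le\exp\{(\log d)^{O(1)}\}$ if and only if $D(H_d)\le(\log d)^{O(1)}$.*
2. *If $\log|H_d|$ is polynomially bounded, then $N(H_d,\varepsilon)$ is polynomially bounded if and only if $C(H_d)=O(\log d)$.*

This follows from (1), Theorems 1 and 2, and the fact that there are at most $(d+2)^{2|\mathcal X|^D}$ trees of depth at most $D$.

### 4.2 Trees

The exponent 4 in Theorem 1 cannot be reduced.

**Theorem 3.** *Let $k\ge1$ and $L\ge k+1$. Let $H$ consist of the trees of depth at most $k$, with at most $L$ leaves, on $d\ge6k$ binary predictors. For $\varepsilon\le q/64$,*
$$
\frac{q^2}{10^4}\,\frac{p^{-4k}}{\varepsilon^2}\ \le\ N(H,\varepsilon)\ \le\ \left\lceil 32L\log(d+2)\,\frac{p^{-4k}}{\varepsilon^2}\right\rceil .
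$$
*The lower bound holds even if the mechanism and the distribution of $X$ are known, and entries go missing independently given $X$.*

MCAR data can be easier. Suppose that each entry is observed independently with known probability $p$. For a tree $h$, consider $Yh(X)p^{-j}$ times the indicator that the $j$ predictors on the path of $X$ are observed. This is unbiased for $E[Yh(X)]$, and both its magnitude and its second moment are at most $p^{-k}$. By Bernstein's inequality, $O(p^{-k}\varepsilon^{-2}\log|H|)$ cases then suffice.

### 4.3 Comparing missingness mechanisms

The restriction to shallow trees is not caused only by extreme mechanisms. Say that $f$ has *sensitivity at least $s$* if, at some point, each of $s$ predictors can be altered on its own so as to change $f$.

**Theorem 4.** *Let $p<p'\le1$ and $\rho=p/p'$. Suppose that $H$ contains both constant rules and a rule of sensitivity at least $s$, where $\rho^s\le1/4$. Allow only target-independent mechanisms in which entries are observed independently given $X$, each with probability $p$ or $p'$. Guaranteeing expected loss at most $(1-\rho)/24$ still requires $n\ge\frac34\rho^{-s}$.*

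For binary predictors, sensitivity is at least $\sqrt{\deg f}$ (Huang, 2019), and $D(f)\le2(\deg f)^3$ (Midrijānis, 2004). Here $\deg f$ is the degree of $f$ as a real multilinear polynomial. We may therefore take $s\ge(D(H)/2)^{1/6}$. For binary predictors and small enough fixed $\varepsilon$, part 1 of Corollary 1 thus holds however close the fixed value $p'$ is to $p$.

We next compare MAR with NMAR. Add $r$ binary predictors that are always observed and that the rules in $H$ ignore. Define $N^{\rm MAR}_r(H,\varepsilon)$ as before, but allow missingness to depend only on these $r$ predictors.

**Theorem 5.**

1. *For every $H$,*
$$
N_r^{\rm MAR}(H,\varepsilon)\ge\min\{N(H,2\varepsilon),\ \sqrt{\varepsilon2^r}\}.
$$
2. *Let $H$ contain both nonconstant rules based on one binary predictor, and allow missingness to depend on the target. Under NMAR, no sample size guarantees expected loss at most $q/4$. If missingness depends only on the target and the $r$ added predictors, so that the data are MAR, then guaranteeing expected loss at most $q/8$ requires $n>\sqrt{q2^r/8}$.*

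Theorem 1 applies unchanged to the enlarged set of predictors. By part 1, the lower bounds of Theorems 2 and 3, evaluated at $2\varepsilon$, apply under MAR as soon as $2^r\ge p^{-8C(H)}\varepsilon^{-5}$. Table 1 summarizes the position.

| | Independent of the target | Dependent on the target |
|---|---|---|
| MAR | $p^{-4k}$ | at least of order $2^{r/2}$ |
| NMAR | $p^{-4k}$ | impossible |

Table 1: Worst-case sample size for the trees of Theorem 3, at a small fixed loss and with $r$ as above. The left column omits a factor of at most order $L\log d$.

### 4.4 Smooth scores

The preceding lower bounds let $\eta$ change abruptly. A smooth function of a linear score, or of the average vote of an ensemble, might be expected to behave better. It does so only if the score is itself uniformly close to a shallow tree.

Let $F$ be a finite class of scores $f:\mathcal X^m\to[0,1]$, and let $d\ge2m$. Suppose that
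$$
\eta(x)=\varphi\big(f(x_{i_1},\dots,x_{i_m})\big),
$$
where $f\in F$, the distinct indices $i_1,\dots,i_m$, and the link $\varphi:[0,1]\to[-1,1]$ are unknown. The link is 1-Lipschitz and monotone in either direction. Let $N_d^{\rm sc}(F,\varepsilon)$ be the sample size needed to guarantee expected loss at most $\varepsilon$ under target-independent missingness.

**Theorem 6.** *There are an absolute constant $K$, and a constant $c_p>0$ depending only on $p$, such that for $0<\varepsilon\le1$,*
$$
N_d^{\rm sc}(F,\varepsilon)\le K\,p^{-4C_{\varepsilon/8}(F)}\ \frac{\log|F|+m\log d+1/\varepsilon}{\varepsilon^2},
$$
*and, if $k=C_\varepsilon(F)\ge1$,*
$$
N_d^{\rm sc}\Big(F,\ \frac{c_p\,\varepsilon}{\log(k+1)}\Big)\ \ge\ \tfrac16\,p^{-k/(4+8\beta)} .
$$

Consider a family of classes for which $\log|F|$ and $d$ are polynomial in $m$. Since $k\le m$, the sample size is polynomial in $m$ and $1/\varepsilon$ if and only if $C_\varepsilon(F)=O(\log(2m/\varepsilon))$. By Lemma 1, every score is then within $2\varepsilon$, at every point, of a regression tree of depth $O(\log^2(2m/\varepsilon))$.

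## 5 A BANKRUPTCY EXAMPLE

Consider a hypothetical file with 100 binary warning signs for each firm, and take $p=0.8$. Reporting may depend on the signs in any way, but given the signs it is unrelated to later bankruptcy. As few as one record in about five billion may be complete.

If the best rule is a tree of depth three, the bound in Theorem 1 exceeds its complete data counterpart by the factor $0.8^{-12}$, which is less than 15.

Now suppose that the best rule is either a constant or "predict bankruptcy if any warning sign is present." This class has three members and is easy to learn from complete data. However, a firm with no warning signs can be certified as such only by a complete record. Inequality (3) of the Appendix shows that every method needs more than three billion records to guarantee an expected loss of at most $1/60$.

## 6 CONCLUSION AND FUTURE STUDY

For categorical predictors, complete test cases and $p$-visible mechanisms, the worst-case picture is as follows.

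1. Under target-independent missingness, the cost of learning a class that contains the constant rules is exponential in its certificate complexity. The affordable rules are shallow trees.
2. Smooth scores, in the model of Section 4.4, are affordable only when they are uniformly close to shallow trees.
3. Given enough fully observed predictors, MAR and NMAR obey the same bounds under target independence, whereas dependence on the target makes even a single split hard to learn. This is a minimax form of the thesis of Ding and Simonoff. The thesis does not extend to MCAR, which can be much easier.

Several questions remain. The constant in the exponent of Theorem 2 is not claimed to be sharp, and we do not know whether the logarithm in Theorem 6 can be removed. The upper bounds concern sample size, and the methods need not be fast. Incomplete test cases, for which missingness can itself be predictive, require a different theory.

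## 7 APPENDIX: PROOFS OF THE THEOREMS

We use two standard facts. First, the maximum of $M$ centered averages, each of $n$ independent variables in $[-b,b]$, has expectation at most $b\sqrt{2\log M/n}$.

The second is Le Cam's two-point bound. Suppose that problems $A$ and $B$ satisfy $\operatorname{Loss}_A(h)+\operatorname{Loss}_B(h)\ge\Delta$ for every rule $h$. The two expected losses of any method then sum to at least $\Delta(1-v_n)$, where $v_n$ is the total variation distance between the laws of the training set. Thus
$$
\text{expected loss at most }\Delta/4\text{ in both problems implies}\quad nv_1\ge v_n\ge\tfrac12 . \tag{2}
$$

**Lemma 1.** *If $f$ varies by at most $\varepsilon$ on each leaf of a tree of depth $k$, then $C_\varepsilon(f)\le k$. Conversely, if $C_\varepsilon(f)\le k$, then $f$ varies by at most $4\varepsilon$ on each leaf of some tree of depth at most $2k^2$.*

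*Proof.* The predictors on a path form an $\varepsilon$-certificate, which gives the first statement.

For the second, fix an $\varepsilon$-certificate of size at most $k$ at every point. While $f$ varies by more than $4\varepsilon$ on the current node, read the certificates of a maximizer and a minimizer of $f$ in that node. Let $y$ be any point of the node. One of these two points, say $x$, has $|f(x)-f(y)|>2\varepsilon$. The certificates of $x$ and $y$ must share an unread predictor, since otherwise some point would agree with both certificates, forcing $|f(x)-f(y)|\le2\varepsilon$.

Each round therefore reads at most $2k$ predictors, including a new one from the certificate of $y$. The path followed by $y$ ends within $k$ rounds. □

Taking $\varepsilon=0$ gives (1).

**Proof of Theorem 1: The performance of pairwise comparison on certified cases.**

*Proof.* Let $k=C(H)$. Let $\pi_{fg}(x)$ be the probability, given $X=x$, that $O$ certifies both $f$ and $g$. The union of two smallest certificates has at most $2k$ elements, so $p^{2k}\le\pi_{fg}\le1$. By target independence,
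$$
T(f,g):=E\hat T(f,g)=E\big[\eta f\,\pi_{fg}\,1\{f\ne g\}\big].
$$
Let $u=\max_{f,g}|\hat T(f,g)-T(f,g)|$. Both $\hat T$ and $T$ are antisymmetric, so $u$ is a maximum of $|H|^2$ centered averages. Hence $Eu\le2\sqrt{\log|H|/n}$.

Let $f\in H$ have loss $\ell^*$. Where $g\neq f$ we have $\eta g=-\eta f$, so $T(g,f)\le\ell^*$ for every $g$. The definition of $\hat h$ then gives $T(f,\hat h)\le\ell^*+2u$. Splitting the set $\{f\ne\hat h\}$ according to which rule is wrong gives
$$
T(f,\hat h)\ge p^{2k}\big(\operatorname{Loss}(\hat h)-\ell^*\big)-\ell^* .
$$
Combine these two inequalities and take expectations. □

**Proof of Theorem 2: Long certificates can almost always be hidden.**

For a real-valued $f$ and $a>0$, call a set $o$ *open* at $(x,\sigma)$, where $\sigma=\pm1$, if some $y$ that agrees with $x$ on $o$ has $\sigma(f(y)-f(x))\ge a$. Define
$$
\delta_a(f)=\min P\big(O\text{ is not open at }(x,\sigma)\big),
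$$
where the minimum is over $x$, $\sigma$ and $p$-visible $O$. It is attained by compactness, and it is at least $p^d$. For a rule $f$, write $\delta(f)=\delta_2(f)$. This is the least probability with which a $p$-visible set is a certificate at some point.

Write $\operatorname{diff}(x,y)=\{i:x_i\ne y_i\}$. A set *hits* a family if it meets every member.

**Lemma 2.** *Let $\mathcal B$ be a family of nonempty subsets of $[d]$, each of size at most $s$. Suppose that no set of fewer than $k$ elements hits $\mathcal B$, where $k\ge1$ is an integer. Then some $p$-visible $O$ hits $\mathcal B$ with probability at most $p^{k/2-\beta s}$.*

*Proof.* We may round $s$ down to an integer. Take a minimal subfamily $B_1,\dots,B_M$ that no set of fewer than $k$ elements hits. For each $i$ there is a set $S_i$, with $|S_i|\le k-1$, that meets every $B_j$ with $j\ne i$. It must miss $B_i$.

The inequality of Bollobás (1965) states that if $B_j\cap S_i=\emptyset$ exactly when $i=j$, then $\sum_i\binom{|B_i|+|S_i|}{|B_i|}^{-1}\le1$. Therefore
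$$
M\le\binom{s+k}{s}\le(1-\sqrt p)^{-s}p^{-k/2}=p^{-\beta s-k/2},
$$
where the second inequality holds because a binomial probability is at most one.

Let $M(A)$ be the number of $B_i$ disjoint from $A$. It is at least one when $|A|<k$. Among such sets, choose $A$ to minimize $M(A)p^{-|A|}$. Comparison with the empty set gives $p^{-|A|}\le M$.

With probability $p^{k-|A|}$, let $O=[d]$. Otherwise let $O$ be the complement of a $B_i$ chosen uniformly from those disjoint from $A$. Then $O$ hits $\mathcal B$ with probability at most $Mp^k\le p^{k/2-\beta s}$.

It remains to check visibility. If $|S|\ge k-|A|$, then $P(S\subseteq O)\ge p^{k-|A|}\ge p^{|S|}$. Otherwise $|A\cup S|<k$, and the choice of $A$ gives
$$
P(S\subseteq O)\ge M(A\cup S)/M(A)\ge p^{|S|}. \qquad\square
$$

**Lemma 3.** *Every rule $f$ satisfies $\delta(f)\le p^{C(f)/(2+2\beta)}$.*

*Proof.* Write $\delta(f)=p^\mu$ and $k=C(f)$. We may assume that $k\ge1$. Choose $x$ with no certificate of size less than $k$. Let $\mathcal B$ consist of the inclusion-minimal sets $\operatorname{diff}(x,y)$ with $f(y)\ne f(x)$. The certificates at $x$ are exactly the sets that hit $\mathcal B$.

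Let $B=\operatorname{diff}(x,y)\in\mathcal B$, with $f(y)\ne f(x)$. By minimality, resetting any one coordinate of $y$ in $B$ to its value in $x$ changes $f$. Every certificate at $y$ therefore contains $B$. Observing entries independently with probability $p$ shows that $\delta(f)\le p^{|B|}$, so $|B|\le\mu$. Lemma 2 now gives $\mu\ge k/2-\beta\mu$. □

We now prove Theorem 2.

*Proof.* If $H$ contains only constants, the claim is that at least one case is needed, which is clear. Otherwise, by Lemma 3, it suffices to show that every nonconstant $f\in H$ satisfies
$$
N(H,q/12)\ge\frac{3}{4\,\delta(f)}. \tag{3}
$$
Let $x$ and $O$ attain $\delta=\delta(f)<1$. By symmetry, assume that $f(x)=-1$. For each set $o$ that is not a certificate at $x$, choose $y(o)$ agreeing with $x$ on $o$ and having $f(y(o))=+1$. Let $O'$ have the law of $O$ conditioned on not being a certificate. Put $w=q/(q+2)$, so that $q/3\le w\le1/3$. Define two problems as mixtures:

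| Problem | Probability | $X$ | $Y$ | Observed set |
|---|---|---|---|---|
| $A$ and $B$ | $w$ | $x$ | $-1$ | $O$ |
| $A$ and $B$ | $2wp/q$ | $y(O')$ | $+1$ | $[d]$ |
| $A$ only | $2w$ | $y(O')$ | $+1$ | $O'$ |
| $B$ only | $2w$ | $x$ | $+1$ | $O$ |

The probabilities sum to one in each problem. At $x$, the observed set has the law of $O$ whatever the target. At every other point, the target is $+1$ and the case is complete with probability at least $p$. Both mechanisms are therefore $p$-visible and target-independent.

The rule $f$ is a Bayes rule in $A$, and the constant $+1$ is a Bayes rule in $B$. Predicting $+1$ at $x$ loses $w$ in $A$, and predicting $-1$ at $x$ loses $w$ in $B$. So we may take $\Delta=w$.

Since $y(O')$ agrees with $x$ on $O'$, the last two rows both display values of $x$ with target $+1$. They differ only in using $O'$ or $O$, whose laws are at total variation distance $\delta$. Hence $v_1\le2w\delta\le2\delta/3$, and (2) gives (3). □

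**Proof of Theorem 3: The exponent for trees.**

*Proof.* Listing nodes in preorder gives $|H|\le(d+2)^{2L}$. Since $C(H)\le k$, Theorem 1 gives the upper bound.

For the lower bound, write $X=(X^\circ,Z)$, where $X^\circ\in\{0,1\}^{2k}$ and $Z\in\{0,1\}^{4k}$. Any further predictors are constant and observed. Let $X^\circ=0$ with probability $w$, and let $X^\circ$ be the unit vector $e_j$ with probability $wp^{j-1}$, for $1\le j\le2k$. Normalization gives $w\ge q/2$. Let $Z$ be uniform and independent of $X^\circ$, and let $z\in\{0,1\}$ be its parity.

Entries are observed independently given $X$. Each entry of $Z$ is observed with probability $p$. For $X^\circ$ the mechanism is as follows.

- At $X^\circ=0$, each entry is observed with probability $1$ if $z=0$, and $p$ if $z=1$.
- At $X^\circ=e_j$, entries before $j$ are always observed and entries after $j$ are observed with probability $p$. Entry $j$ is observed with probability $1$ if $z=0$, and $p$ if $z=1$.

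Put $\theta=16\varepsilon/q\le1/4$. Let $b_j=1$ for $j\le k$ and $b_j=-1$ for $j>k$. The two problems, indexed by $\sigma=\pm1$, differ only in $\eta$, which we write as a function of $(X^\circ,z)$:
$$
\eta_\sigma(0,0)=0,\quad \eta_\sigma(0,1)=\sigma\theta,\quad
\eta_\sigma(e_j,0)=\tfrac{b_j}2+\sigma p\theta,\quad \eta_\sigma(e_j,1)=\tfrac{b_j}2-\sigma\theta .
$$
For $\sigma=-1$, a Bayes rule predicts $+1$ exactly when one of the first $k$ entries is 1. For $\sigma=+1$, a Bayes rule predicts $-1$ exactly when one of the next $k$ entries is 1. Both rules lie in $H$. The points with $X^\circ=0$ and $z=1$ contribute $\theta w/2\ge4\varepsilon$ to the sum of the two losses, so we may take $\Delta=4\varepsilon$.

The law of $W$ is the same in both problems. Let $m_\sigma(W)=E_\sigma(Y\mid W)$, so that $|m_\sigma|\le3/4$. With probability $p^{4k}$ all of $Z$ is observed, and then $|m_+-m_-|\le2\theta$. Otherwise the observed part of $Z$ carries no information about $z$, and there are three cases.

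1. Entry $j$ of $X^\circ$ is seen to be 1. The possible sources $(e_j,0)$ and $(e_j,1)$ have posterior odds $1:p$, so $m_+=m_-$.
2. No 1 is seen in $X^\circ$, and $j$ is its first missing entry. The only possible sources are $(0,1)$ and $(e_j,1)$. Each has weight $wp^{j-1}q/2$ times the same probability for the later entries, so $m_+=m_-$.
3. All of $X^\circ$ is seen to be 0. The sources $(0,0)$ and $(0,1)$ have odds $1:p^{2k}$, so $|m_+-m_-|\le2\theta p^{2k}$.

Thus $E(m_+-m_-)^2\le8\theta^2p^{4k}$. The Kullback–Leibler divergence for one case is at most the chi-squared divergence, which is
$$
E\,\frac{(m_+-m_-)^2}{1-m_-^2}\le19\,\theta^2p^{4k}.
$$
By (2) and Pinsker's inequality, $19n\theta^2p^{4k}\ge1/2$. Substituting for $\theta$ gives $n\ge q^2p^{-4k}/(9728\,\varepsilon^2)$. □

**Proof of Theorem 4: Mechanisms close to MCAR.**

*Proof.* After relabelling, there are $f\in H$ and points $x,y_1,\dots,y_s$ with $f(x)=-1$, $f(y_i)=+1$ and $\operatorname{diff}(x,y_i)=\{i\}$.

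Let mask $j$ observe entries independently, the first $j$ with probability $p'$ and the others with probability $p$. Let $\lambda_j$ and $\nu_{i,j}$ be the laws of $W$ when mask $j$ is applied to $x$ and to $y_i$, respectively.

Since $p-\rho p'=0$, the measure $\lambda_{i-1}-\rho\lambda_i$ vanishes on outcomes in which entry $i$ is observed. It therefore does not depend on the value of that entry, and so equals $\nu_{i,i-1}-\rho\nu_{i,i}$. Multiplying by $\rho^{i-1}$ and summing gives
$$
\lambda_0-\rho^s\lambda_s=\sum_{i=1}^s\big(\rho^{i-1}\nu_{i,i-1}-\rho^i\nu_{i,i}\big). \tag{4}
$$

Let $w=(1+2\sum_{i=1}^s\rho^{i-1})^{-1}$, so that $(1-\rho)/3\le w\le1/3$. Both problems put mass $w$ on $(x,-1)$ with mask 0. In addition:

- Problem $A$ puts mass $2w\rho^{i-1}$ on $(y_i,+1)$ with mask $i-1$, for each $i$.
- Problem $B$ puts mass $2w(1-\rho^s)$ on $(x,+1)$ with mask 0, and mass $2w\rho^i$ on $(y_i,+1)$ with mask $i$, for each $i$.

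Both mechanisms are of the allowed form. The rules $f$ and $+1$ are Bayes rules in $A$ and $B$, respectively. The wrong prediction at $x$ loses $w$ in $A$ and $w(1-2\rho^s)\ge w/2$ in $B$, so we may take $\Delta=w/2$.

By (4), the observed laws differ by $2w\rho^s(\lambda_s-\lambda_0)$ on $\{Y=+1\}$ and agree on $\{Y=-1\}$. Hence $v_1\le2\rho^s/3$, and (2) completes the proof. □

**Proof of Theorem 5: MAR can imitate NMAR.**

*Proof.* Let $Q$ be any law of $(X,Y,O)$. Draw a table $\tau:\{0,1\}^r\to\mathcal X^d$ whose entries are independent copies of $X$. Define a problem $Q_\tau$ as follows. The added predictors $I$ are uniform, $X=\tau(I)$, and $(Y,O)$ has its conditional law under $Q$ given $X=\tau(I)$.

For each fixed $\tau$, missingness depends only on $(I,Y)$. It depends only on $I$ if $Q$ is target-independent. Visibility is preserved, and a Bayes rule for $Q$ is a Bayes rule for $Q_\tau$.

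Suppose that a method has expected loss at most $\varepsilon$ on every $Q_\tau$. Given $n$ cases from $Q$, attach independent uniform values $I_1,\dots,I_n$ and run the method to obtain $\hat h$. Return $\hat h(\cdot,I_0)$, where $I_0$ is a further uniform value.

Given that $I_0,\dots,I_n$ are distinct, the training cases and a test point $(X_0,I_0)$ have the same joint law here as under $Q_\tau$ with random $\tau$. In both experiments, the expected loss is the expectation of
$$
|\eta(X_0)|\,1\{\hat h(X_0,I_0)\eta(X_0)<0\}\in[0,1].
$$
The expected loss on $Q$ is therefore at most $\varepsilon+n(n+1)2^{-r-1}$. This is at most $2\varepsilon$ when $n\le\sqrt{\varepsilon2^r}$, which proves part 1.

For part 2, code the predictor as $X=\pm1$, hold any other original predictors constant, and put $\theta=q/(1+p)$. In problem $\sigma=\pm1$, let $Y$ be uniform and $P(X=\sigma Y\mid Y)=(1+\theta)/2$. Observe $X$ with probability $p$ if $X=\sigma Y$, and always otherwise.

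Since $p(1+\theta)=1-\theta$, the two observed laws are identical. Since $\eta_\sigma(x)=\sigma\theta x$, the two losses of any rule sum to $\theta$. Every method therefore has expected loss at least $\theta/2>q/4$ in one of the problems. Applying the reduction above with $\varepsilon=q/8$ gives the statement for MAR. □

**Proof of Theorem 6: Real-valued scores.**

The proof of Lemma 3 does not extend directly, because a minimal set of changes that moves a score appreciably may be very large. The next lemma replaces such a set by a small one.

**Lemma 4.** *Let $f:\mathcal X^m\to\mathbb R$, $\varepsilon>0$ and $k=C_\varepsilon(f)\ge1$. Put*
$$
J=\left\lceil\frac{2\log(k/q)}{\log(1/p)}\right\rceil,\qquad a=\frac{\varepsilon}{2(J+2)}.
$$
*Then $\delta_a(f)\le p^{k/(4+8\beta)}$.*

*Proof.* Write $\delta_a(f)=p^\mu$. We may assume that $\mu<k$. Put $\zeta=p^{J/2}$, so that $\zeta\le q/k$. Given points $x$ and $y$, let $y^R$ equal $y$ on $R$ and $x$ elsewhere. We first show that for all $x$ and $y$ there is a set $A$ with
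$$
|A|\le2\mu\qquad\text{and}\qquad f(y^A)>f(y)-(J+1)a. \tag{5}
$$

*Step 1: thinning.* Let $O_1,\dots,O_J$ be independent sets, each containing each index independently with probability $p$. Put $R_0=[m]$ and $R_t=R_{t-1}\cap O_t$. The point $y^{R_t}$ agrees with $y^{R_{t-1}}$ on $O_t$.

Given the past, $O_t$ fails to be open at $(y^{R_{t-1}},-1)$ with probability at least $p^\mu$. When it fails, $f(y^{R_t})>f(y^{R_{t-1}})-a$. The set $R=R_J$ contains each index independently with probability $\zeta^2$, and we have shown that the event
$$
f(y^R)>f(y)-Ja \tag{6}
$$
has probability at least $p^{\mu J}=\zeta^{2\mu}$. Let $P'$ be the law of $R$ conditioned on (6).

*Step 2: extracting a small core.* Choose $A$ to maximize $P'(A\subseteq R)\,\zeta^{-|A|}$. Comparison with the empty set gives
$$
1\le P'(A\subseteq R)\,\zeta^{-|A|}\le\zeta^{|A|-2\mu},
$$
so $|A|\le2\mu$. Let $P''$ be $P'$ conditioned on $A\subseteq R$. By maximality, $P''(i\in R)\le\zeta$ for every $i\notin A$.

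*Step 3: discarding the rest.* Let $O=[m]$ with probability $p^k$. Otherwise draw $R$ from $P''$ and let $O$ be the complement of $R\setminus A$. A set $S$ with $|S|\ge k$ is observed with probability at least $p^k\ge p^{|S|}$. A smaller nonempty set is observed with probability at least $1-k\zeta\ge p$. So $O$ is $p$-visible.

The points $y^R$ and $y^A$ agree outside $R\setminus A$. Suppose that $f(y^R)\ge f(y^A)+a$ for every $R$ in the support of $P''$. Then $O$ would fail to be open at $(y^A,+1)$ with probability at most $p^k<\delta_a(f)$, which is impossible. Some $R$ satisfying (6) therefore has $f(y^A)>f(y^R)-a$. This proves (5).

*Step 4: applying Lemma 2.* Choose $x$ with no $\varepsilon$-certificate of size less than $k$, and let
$$
\mathcal B_\sigma=\{\operatorname{diff}(x,y):\ \sigma(f(y)-f(x))>\varepsilon/2\}.
$$
A set that hits both $\mathcal B_+$ and $\mathcal B_-$ is an $\varepsilon$-certificate at $x$. So one of these families cannot be hit by fewer than $\lceil k/2\rceil$ elements. Replacing $f$ by $-f$ changes neither $k$ nor $\delta_a$, so we may assume that this family is $\mathcal B_+$.

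By (5), each member of $\mathcal B_+$ contains a set $\operatorname{diff}(x,y^A)$ of size at most $2\mu$ for which
$$
f(y^A)-f(x)>\varepsilon/2-(J+1)a=a.
$$
These smaller sets are nonempty, and they too cannot be hit by fewer than $\lceil k/2\rceil$ elements. Any set that misses one of them is open at $(x,+1)$. Lemma 2 gives $\mu\ge k/4-2\beta\mu$, as required. □

We now prove the lower bound in Theorem 6.

*Proof.* Take $f\in F$ with $C_\varepsilon(f)=k$, and take $a$ from Lemma 4. Let $x$, $\sigma$ and $O$ attain $\delta=\delta_a(f)<1$. For each open set $o$, choose a point $y(o)$ showing that it is open. Let $O'$ have the law of $O$ conditioned on being open, and let $\tilde O$ be an independent copy of $O$. Put
$$
\varphi(t)=\min\{a,\max\{0,\sigma(t-f(x))\}\}-a/2,\qquad g=\varphi\circ f .
$$
Both $\varphi$ and $-\varphi$ are allowed links. We have $g(x)=-a/2$, and $g(y(o))=a/2$ for every open $o$.

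Let $U$ and $V$ be disjoint groups of $m$ predictors. All other predictors are constant and observed. Take $\eta=g(U)$ in problem $A$ and $\eta=-g(V)$ in problem $B$. Generate the predictors and observed sets as below, and then draw $Y$ with mean $\eta(X)$.

| Problem | Probability | $(U,V)$ | Observed sets | Mean of $Y$ |
|---|---|---|---|---|
| $A$ and $B$ | $p/2$ | $(y(O'),x)$ | all | $a/2$ |
| $A$ and $B$ | $p/2$ | $(x,y(O'))$ | all | $-a/2$ |
| $A$ and $B$ | $q/2$ | $(x,x)$ | $(O,\tilde O)$ | $-a/2$ in $A$, $a/2$ in $B$ |
| $A$ only | $q/2$ | $(y(O'),x)$ | $(O',\tilde O)$ | $a/2$ |
| $B$ only | $q/2$ | $(x,y(O'))$ | $(\tilde O,O')$ | $-a/2$ |

The mechanisms are target-independent by construction. They are $p$-visible at $(x,x)$ by independence of $O$ and $\tilde O$. At every other point the case is complete with probability at least $p$. The point $(x,x)$ allows us to take $\Delta=qa/4$.

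The first two rows give the same observed data in both problems. In the other rows, replace $O$ and $\tilde O$ by independent copies of $O'$. This moves each observed law by at most $3q\delta/2$ in total variation. After the replacement, those rows display $(x,x)$ through two independent copies of $O'$, with a target of conditional mean zero, in both problems. Hence $v_1\le3\delta$.

By (2), expected loss at most $qa/16$ requires $n\ge1/(6\delta)$. Finally, $qa/16\ge c_p\varepsilon/\log(k+1)$ for a suitable $c_p>0$, and Lemma 4 bounds $\delta$. □

We now prove the upper bound in Theorem 6.

*Proof.* Put $\alpha=\varepsilon/8$ and $k=C_\alpha(F)$. The links can be approximated uniformly within $\alpha$ by a set of $\exp\{O(1/\alpha)\}$ 1-Lipschitz functions into $[-1,1]$. This gives a finite class $G$ with
$$
\log|G|\le\log|F|+m\log d+O(1/\alpha),\qquad C_\alpha(G)\le k,
$$
containing some $g^*$ with $|g^*-\eta|\le\alpha$ everywhere.

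Fix a completion $W^\sharp$ of each possible $W$. For $g,h\in G$, let $\psi_{gh}(W)$ be the sign of $(g-h)(W^\sharp)$ if $O$ is an $\alpha$-certificate for both functions and $|g-h|(W^\sharp)\ge4\alpha$. Otherwise let $\psi_{gh}(W)=0$. Define
$$
T(g,h)=E\big[(Y-h(W^\sharp))\,\psi_{gh}(W)-2\alpha|\psi_{gh}(W)|\big].
$$
Let $\hat T$ be its sample version, and let $\hat h$ minimize $\max_g\hat T(g,h)$. The summands lie in $[-3,3]$, so $u=\max|\hat T-T|$ satisfies $Eu\le3\sqrt{2\log(2|G|^2)/n}$.

By target independence, $Y$ can be replaced by $\eta(X)$ in $T$. When $O$ is an $\alpha$-certificate for $g^*$, we have $|\eta(X)-g^*(W^\sharp)|\le2\alpha$. Thus $T(g,g^*)\le0$ for every $g$, and so $T(g^*,\hat h)\le2u$.

When $O$ is an $\alpha$-certificate for both $g^*$ and $h$, the integrand of $T(g^*,h)$, with $\eta(X)$ in place of $Y$, is at least
$$
\big(|g^*-h|(W^\sharp)-4\alpha\big)_+\ge\big(|\eta-h|(X)-7\alpha\big)_+ .
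$$
This event has probability at least $p^{2k}$ given $X$, and the integrand is zero off it. Averaging over a test point $X$ therefore gives
$$
E_X|\eta-\hat h|\le7\alpha+2p^{-2k}u .
$$
The rule $\operatorname{sign}\hat h$ has loss at most $E_X|\eta-\hat h|$. For $K$ large enough, the stated sample size makes $2p^{-2k}Eu\le\alpha$, so the expected loss is at most $\varepsilon$. □

## References

Alweiss, R., Lovett, S., Wu, K. and Zhang, J. (2021), "Improved Bounds for the Sunflower Lemma," *Annals of Mathematics*, 194, 795–815.

Bartlett, J. W., Carpenter, J. R., Tilling, K. and Vansteelandt, S. (2014), "Improving upon the Efficiency of Complete Case Analysis When Covariates Are MNAR," *Biostatistics*, 15, 719–730.

Bollobás, B. (1965), "On Generalized Graphs," *Acta Mathematica Academiae Scientiarum Hungaricae*, 16, 447–452.

Buhrman, H. and de Wolf, R. (2002), "Complexity Measures and Decision Tree Complexity: A Survey," *Theoretical Computer Science*, 288, 21–43.

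Caramanis, C., Kalavasis, A. and Kouridakis, A. (2026), "Statistical Obstructions and Algorithms in Learning with Partial Missingness," arXiv:2612.36050.

Devroye, L. and Lugosi, G. (2001), *Combinatorial Methods in Density Estimation*, Springer, New York.

Ding, Y. and Simonoff, J. S. (2006), "An Investigation of Missing Data Methods for Classification Trees," working paper, Stern School of Business, New York University.

Huang, H. (2019), "Induced Subgraphs of Hypercubes and a Proof of the Sensitivity Conjecture," *Annals of Mathematics*, 190, 949–955.

Kou, Y., Wang, Y. and Meka, R. (2027), "Learning with Erasures," arXiv:2612.39885.

Le Morvan, M., Josse, J., Scornet, E. and Varoquaux, G. (2021), "What's a Good Imputation to Predict with Missing Values?" *Advances in Neural Information Processing Systems*, 34.

Little, R. J. A. (1992), "Regression with Missing X's: A Review," *Journal of the American Statistical Association*, 87, 1227–1237.

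Manski, C. F. and Tamer, E. (2002), "Inference on Regressions with Interval Data on a Regressor or Outcome," *Econometrica*, 70, 519–546.

Michael, L. (2007), "Learning from Partial Observations," *Proceedings of the 20th International Joint Conference on Artificial Intelligence*.

Michael, L. (2010), "Partial Observability and Learnability," *Artificial Intelligence*, 174, 639–669.

Midrijānis, G. (2004), "Exact Quantum Query Complexity for Total Boolean Functions," arXiv:quant-ph/0403168.

Nisan, N. (1991), "CREW PRAMs and Decision Trees," *SIAM Journal on Computing*, 20, 999–1007.

Robins, J. M. and Ritov, Y. (1997), "Toward a Curse of Dimensionality Appropriate (CODA) Asymptotic Theory for Semi-Parametric Models," *Statistics in Medicine*, 16, 285–319.

Sell, T., Berrett, T. B. and Cannings, T. I. (2023), "Nonparametric Classification with Missing Data," arXiv:2305.11672.
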